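\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,total={6.3in,9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Forward Performance Processes under Many Defaults:\\ Growth Rates of the BSDE Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how the estimates for forward exponential utilities in a defaultable market grow with the number $m$ of defaults. Chong, Dumitrescu, Liang and Ng bound the gap between consecutive solutions of their backward stochastic differential equations (BSDEs), uniformly in the discount rate, by a tower of exponentials of height about $m$. We find the worst-case growth for compact portfolio constraints and coefficients that depend on past defaults only through their number and a stochastic factor. Risk aversion is normalized to one. If defaults change only the rates of return, by at most $A$ for any allowed portfolio, the worst-case gap is $2\log\log m+\log(A/2)+o(1)$. If they also cause wealth jumps in an interval of length $B>0$, it is $(\vartheta+o(1))\log m$, where $\vartheta>0$ solves $\vartheta-\log(1+\vartheta)=B$. In the dissipative factor model, where defaults may move the factor, it is of order $m$. The last lower bound uses a factor with degenerate noise, and holds for arbitrarily strong mean reversion and arbitrarily weak contagion. In the same example the $Z$-component is exponentially large in $m$. So is the optimal position, once the constraints are removed and a small price jump is added.
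\end{abstract}

\section{Introduction}

A credit portfolio may contain hundreds of names, and every default can alter the prospects of the survivors. Under a density hypothesis, exponential utility maximization in such a market reduces to a chain of Brownian backward stochastic differential equations (BSDEs), one for each number of defaults \cite{Pham,JKP,KL}. The chain is solved from the last default backward; see \cite{SWY} for a recent recursion of the same kind. Estimates are derived along the recursion, and their constants deteriorate at every step. We ask how much of this deterioration is real.

The question is most pressing for forward preferences \cite{MZ}, which have no terminal time. Their construction from infinite-horizon BSDEs relies on estimates that are uniform in a discount rate $\rho$; see \cite{LZ}, and \cite{HLT,BKMS} for regime-switching systems. Chong, Dumitrescu, Liang and Ng \cite{CDLN} carried this approach over to markets with $m$ defaults, and gave three such estimates in a factor model. Their Theorem 5.1 bounds the $Z$-components by a constant that is exponential in $m$. Their Proposition 5.1 bounds the \emph{gap} $Y^{n+1}-Y^n$ between consecutive solutions by a recursion that exponentiates once per default, and so produces a tower of exponentials. Their Theorem 5.2 bounds the optimal strategy without compact constraints, under a condition in which this tower appears. To our knowledge, neither a better rate for the gap nor a lower bound for any of the three quantities is available.

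This article has two parts. In the first, the coefficients may be non-Markovian, but they depend on past defaults only through their number, and defaults do not affect the volatility or the compact constraint set. Theorem \ref{thm:main} gives the worst-case gap with its sharp constant. It grows like $2\log\log m$ if wealth does not jump at defaults, and like an explicit multiple of $\log m$ if it does. Thus the tower collapses, but no bound is uniform in $m$, even for one asset with deterministic coefficients.

The second part treats the factor model of \cite{CDLN}, with factor dynamics that do not depend explicitly on past default times or marks. Theorem \ref{thm:linear} replaces the tower by a linear function of $m$. Theorem \ref{thm:example} shows that linear growth occurs, and that the $Z$-component and the unconstrained optimal position can be exponentially large. One might expect strong mean reversion to offset weak contagion. Theorem \ref{thm:example} shows that it does not when the noise of the factor is degenerate, as \cite{CDLN} permits.

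The lower bounds adapt an idea of Khanin, Khmelev and Sobolevskii \cite{KKS}. For the Lagrangian $|v|^q/q$, $q>1$, with a bounded time-dependent potential that is Lipschitz in space, they showed that minimizers on a horizon $T$ can reach speeds of order $(\log T)^{2/q}$ and no more. We borrow their moving step potential and their comparison of paths at the first return to the step. Here a minimizer is replaced by a Gibbs measure on default times, and the action by a volume. The exponent $\vartheta$ is the reciprocal of the sharp exponent in the $L\log L$ Gehring lemma of Beznosova and Reznikov \cite[Theorem 1.6]{BR}, whose extremal weights are powers, as is one of our schedules. Reverse H\"older inequalities were used for Hamilton--Jacobi equations in \cite{CC}. Our sharp upper bounds come from a different argument, which allows random coefficients: a maximum principle that compares one regime with many earlier regimes at once.

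Section \ref{sec:model} presents the BSDEs and two tools. Sections \ref{sec:count} and \ref{sec:factor} contain the two parts just described, and Section \ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{Model Formulation}\label{sec:model}

\subsection{Recursive Infinite Horizon BSDEs}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. There are $m$ ordered defaults, with marks in a Polish space $E$. The market is in \emph{regime} $n$ when exactly $n$ of them have occurred. In regime $n$, the risky assets have rate of return $\mu^n$, full-rank volatility $\sigma^n$, and market price of risk $\alpha^n=(\sigma^n)'(\sigma^n(\sigma^n)')^{-1}\mu^n$. A further default with mark $l$ changes the prices by the proportions $\beta^n(l)>-1$. These four processes are bounded and predictable. In general they are indexed by the past default times and marks, which we suppress. The amounts invested lie in a closed convex set $\Pi_n\ni0$, and $\lambda_{n+1}$ is a fixed probability measure on $E$.

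Multiplying $Y$, $Z$ and $\pi$ by the risk aversion $\gamma$ reduces the equations to the case $\gamma=1$. We use this normalization throughout, also when quoting the constants of \cite{CDLN}. For $\rho>0$ and $n=0,\dots,m$, the system is
\begin{equation}\label{eq:bsde}
\begin{aligned}
dY^n_t&=(\rho Y^n_t-H^n_t)\,dt+(Z^n_t)'dW_t,\\
H^n_t&=\min_{\pi\in\Pi_n}\Big\{\tfrac12|Z^n_t-(\sigma^n_t)'\pi|^2-\pi'\mu^n_t+\int_Ee^{p^n_t-\pi'\beta^n_t(l)}\lambda_{n+1}(dl)\Big\}.
\end{aligned}
\end{equation}
Here the \emph{gap} is $p^n_t:=Y^{n+1}_t(t)-Y^n_t$, where the argument $(t)$ means that the next default occurs at time $t$. In all our models the gap does not depend on the mark. We set $p^m:=-\infty$, so the integral is absent for $n=m$.

By \cite[Theorem 4.1]{CDLN}, \eqref{eq:bsde} has a unique solution with every $Y^n$ bounded. Let $Y$ follow $Y^n$ in regime $n$. The forward utility proposed there is
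\[
U_t(x)=-\hat\eta_t^{-1}\exp\Big(-x+Y_t-Y_0-\rho\int_0^tY_s\,ds\Big),
\]
where $\hat\eta$ is the conditional survival density. Thus $e^{p^n}$ is the factor by which $\hat\eta U(x)$ jumps at a default. As in \cite{CDLN}, the \emph{optimal position} $\pi^{*n}$ is the minimizer in \eqref{eq:bsde}. Our results concern \eqref{eq:bsde} only, in which the density does not appear.

\begin{remark}
In \cite{CDLN} the number of assets is set equal to $m$ for convenience. Our upper bounds allow any number of assets, and our examples use one. Adding assets with no drift and no jumps, driven by further Brownian coordinates, does not change the examples. \hfill$\square$
\end{remark}

\subsection{A Maximum Principle and a Linear Case}

We call a predictable process $K$ \emph{locally BMO} if, for each $T$, the variables $\E[\int_\tau^T|K_t|^2dt\mid\mathcal F_\tau]$ are bounded uniformly over stopping times $\tau\le T$. Each $Z^n$ is locally BMO, since $Y^n$ is bounded and its drift is at most $C(1+|Z^n|^2)$ in absolute value.

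\begin{lemma}\label{lem:max}
Let $X^\iota$ be finitely many bounded It\^o processes, with $dX^\iota=h^\iota dt+(\xi^\iota)'dW$, and let $X^*=\max_\iota X^\iota$. Let $c\ge0$, and let $K\geq0$ be locally BMO. Suppose that, for every $\iota$,
\[
h^\iota\ge\rho X^\iota-K|\xi^\iota|\qquad\text{a.e.\ on }\{X^\iota=X^*>c\}.
\]
Then $X^*\le c$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:max}.\end{proof}

Our examples become linear as the discount rate vanishes.

\begin{lemma}\label{lem:lin}
Suppose that there is one asset, that $\sigma^n=(1,0,\dots,0)$, and that $\mu^n,\beta^n$ do not depend on the marks and are adapted to $W^2,\dots,W^d$. Suppose that
\begin{equation}\label{eq:affine}
\min_{\pi\in\Pi_n}\big\{\tfrac12\pi^2-\pi\mu^n_t+qe^{-\pi\beta^n_t}\big\}=-a_*-a_n(t)+b_n(t)q
\end{equation}
for all $q\ge0$ (for $q=0$ if $n=m$). Here $a_*$ is a constant, $a_m=0$, and for $n<m$ the processes $a_n,b_n$ lie between two positive constants. Then, as $\rho\downarrow0$, $Y^n+a_*/\rho$ converges uniformly to $\log u^n$, where $u^m=1$ and
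\begin{equation}\label{eq:FK}
u^n_t=\E\Big[\int_t^\infty e^{-\int_t^sa_n(r)dr}\,b_n(s)\,u^{n+1}_s(s)\,ds\;\Big|\;\mathcal F_t\Big].
\end{equation}
In particular, $e^{p^n_t}\to u^{n+1}_t(t)/u^n_t$.
\end{lemma}
\begin{proof}See Appendix \ref{pf:lin}.\end{proof}

\section{Contagion through Returns and Prices}\label{sec:count}

Fix $A>0$ and $B\ge0$. They measure the effect of defaults on a portfolio's rate of return and on its value.

\begin{assumption}\label{ass:count}
The coefficients do not depend on past default times or marks. Moreover:
\begin{enumerate}
\item $\sigma^n=\sigma$ and $\Pi_n=\Pi$ for all $n$, and $\Pi$ is compact;
\item $|\pi'(\mu^n_t-\mu^k_t)|\le A$ for all $\pi\in\Pi$ and all $n,k,t$;
\item all the wealth jumps $\pi'\beta^n_t(l)$, $\pi\in\Pi$, lie in one deterministic interval of length $B$.
\end{enumerate}
\end{assumption}

Under this assumption the solutions are not indexed either, and $p^n=Y^{n+1}-Y^n$. Let $\Gamma_m(A,B)$ be the supremum of $\max_{n<m}\operatorname{ess\,sup}_{t,\omega}p^n_t$ over all $\rho>0$ and all markets with $m$ defaults that satisfy Assumption \ref{ass:count}.

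\begin{theorem}\label{thm:main}
Let $A>0$. As $m\to\infty$,
\[
\Gamma_m(A,0)=2\log\log m+\log\frac A2+o(1).
\]
If $B>0$, and $\vartheta_B$ is the positive root of $\vartheta-\log(1+\vartheta)=B$, then
\[
\Gamma_m(A,B)=(\vartheta_B+o(1))\log m.
\]
Both lower bounds hold already for one asset with deterministic coefficients.
\end{theorem}
\begin{proof}See Appendices \ref{pf:upper} and \ref{pf:lower}.\end{proof}

The next two subsections state the main step in each direction.

\subsection{Comparison of Many Regimes}

Given slopes $0\le P_0<\dots<P_N$ and weights $\omega_0,\dots,\omega_N>0$, put
\[
\Omega_r=\sum_{i\le r}\omega_i,\qquad\langle f(P)\rangle_r=\frac1{\Omega_r}\sum_{i\le r}\omega_if(P_i),\qquad P_*=B+\log(1+A).
\]

\begin{proposition}\label{pp:many}
Suppose that Assumption \ref{ass:count} holds and that, for some $r_0\le N$,
\begin{equation}\label{eq:jensen}
e^{-B}\langle e^P\rangle_r-e^{\langle P\rangle_r}\ge A\qquad\text{for all }r_0<r\le N.
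\end{equation}
Then $p^n\le P_N+P_*m\,\Omega_{r_0}/\omega_N$ for all $n<m$ and $\rho>0$.
\end{proposition}
\begin{proof}See Appendix \ref{pf:many}.\end{proof}

Condition \eqref{eq:jensen} asks for enough room in Jensen's inequality to absorb the differences between regimes. With geometric weights one needs $N$ of order $\log m$. The slopes can then grow linearly in $i$ when $B>0$, and logarithmically when $B=0$.

\subsection{Default Schedules}\label{sec:schedule}

Take one asset with $\sigma=1$ and $\Pi=[0,1]$. For deterministic functions $a_n\geq0$ and $0<b_n\le1$, with $a_m=0$, set
\begin{equation}\label{eq:market}
\mu^n=1+a_n,\qquad\beta^n=-\log b_n.
\end{equation}
The minimizer in \eqref{eq:affine} is $\pi=1$, so \eqref{eq:affine} holds with $a_*=1/2$. Given constants $\underline a>0$, $A'\ge0$ and deadlines $0<s_1<\dots<s_m$, we choose
\begin{equation}\label{eq:step}
a_{i-1}(t)=\underline a+A'\one_{\{t>s_i\}},\qquad b_{i-1}(t)=\exp(-B\one_{\{t>s_i\}}),\qquad i=1,\dots,m.
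\end{equation}
Assumption \ref{ass:count} holds with $A=\underline a+A'$. Iterating \eqref{eq:FK}, with $t_0=0$, gives
\begin{equation}\label{eq:gibbs}
u^0_0=\int_{0<t_1<\dots<t_m}e^{-\underline at_m-\sum_i\psi_i}\,dt_1\cdots dt_m,\quad
\psi_i=B\one_{\{t_i>s_i\}}+A'(t_i-t_{i-1}\vee s_i)^+ .
\end{equation}
Let $\mathbf P$ be the probability measure whose density is proportional to this integrand. It is an auxiliary measure, unrelated to the physical law of the defaults, under which missing a deadline is penalized.

Put $M=2\underline a^{-1}(1+B+\log(2A/\underline a))$. We use the deadlines $s_k=mS(k/m)$ for two functions $S$, both with $S(1)=M$:
\begin{itemize}
\item[(S1)] if $B=0<A'$, then $S(x)=c_0x/\log^2(x_0/x)$, where $c_0>2/A'$ and $x_0=e^{\sqrt{c_0/M}}$;
\item[(S2)] if $A'=0<B$, then $S(x)=Mx^{1+\vartheta}$, where $0<\vartheta<\vartheta_B$.
\end{itemize}
Since $S(x)/x\to0$ as $x\downarrow0$, the early deadlines demand a very high default rate. Bounded penalties are nevertheless enough to enforce it.

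\begin{proposition}\label{pp:schedule}
For either schedule there is $\varepsilon_0\in(0,1/3)$, independent of $m$, with the following property. If $k_1=k_1(m)$ is an integer with $\log^9m\le k_1\le m-2$, and $k_0=\lfloor\varepsilon_0k_1\rfloor$, then
\[
\lim_{m\to\infty}\mathbf P\big(t_k\le s_{k+1}\text{ for some }k\in[k_0,k_1]\big)=1.
\]
\end{proposition}
\begin{proof}See Appendix \ref{pf:schedule}.\end{proof}

\section{Stochastic Factor Market Model}\label{sec:factor}

We now let the coefficients be functions $\hat\mu^n,\hat\sigma^n,\hat\alpha^n,\hat\beta^n(\cdot,l)$ of an $\R^d$-valued factor. In regime $n$ the factor follows
\[
d\Phi_t=g^n(\Phi_t)\,dt+\kappa^ndW_t,
\]
and the next default moves it from $\phi$ to $J^n\phi:=\phi+\varphi^n(\phi)$. Write
\[
F^n(\pi,z,\phi)=\tfrac12|z-\hat\sigma^n(\phi)'\pi|^2-\pi'\hat\mu^n(\phi).
\]

\begin{assumption}\label{ass:factor}
The coefficients $g^n,\kappa^n$ do not depend on past default times or marks, and $g^n$ is locally Lipschitz. In addition, Assumptions 5.1--5.5 of \cite{CDLN} hold:
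\begin{enumerate}
\item $(g^n(\phi)-g^n(\bar\phi))'(\phi-\bar\phi)\le-C_g|\phi-\bar\phi|^2$, $|g^n-g^{n-1}|\le D_g$, and $\kappa^n$ has Frobenius norm one;
\item $\hat\sigma^n(\hat\sigma^n)'$ is uniformly positive definite, and $\hat\sigma^n,\hat\alpha^n,\hat\beta^n,\varphi^n$ are bounded by $K_\sigma,K_\alpha,K_\beta,K_\varphi$ and are Lipschitz in $\phi$ with constants $C_\sigma,C_\alpha,C_\beta,C_\varphi$;
\item $|\pi|\le C_\Pi$ on every $\Pi_n$;
\item $C_g>C_\phi$, where $C_\phi$ is the constant given in \cite{CDLN} for the inequality
\[
|F^n(\pi,z,\phi)-F^n(\pi,z,\bar\phi)|\le C_\phi(1+|z|)|\phi-\bar\phi|,\qquad\pi\in\Pi_n.
\]
\end{enumerate}
\end{assumption}

The constant $C_\phi$ tends to zero with $C_\sigma$ and $C_\alpha$. Theorem 5.1 of \cite{CDLN} states that $Y^n=y^n(\Phi)$ and $Z^n=z^n(\Phi)$, where $y^n$ is bounded, and both $|z^n|$ and the Lipschitz constant of $y^n$ are at most
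\begin{equation}\label{eq:KZ}
\ell(1+C_\varphi)^{m-n}+C_\Pi C_\beta\sum_{j=0}^{m-n-1}(1+C_\varphi)^j,\qquad\ell:=\frac{C_\phi}{C_g-C_\phi}.
\end{equation}
The gap is now the function $p^n(\phi)=y^{n+1}(J^n\phi)-y^n(\phi)$. Throughout, $\chi(x):=\min(x^+,1)$.

\begin{remark}
In \cite{CDLN} the drift $g^n$ may depend on past default times. Some restriction of this dependence is needed for any bound that is uniform in $\rho$. Take $m=1$ and one asset with unit volatility, $\Pi_n=[-1,1]$, and no jumps in the price or the factor. Let $x$ be a noiseless coordinate of the factor, started at $0$. Give it the drift $-C_gx$ before the default time $\theta$, and $-C_g(x-\one_{\{\theta>1\}})$ afterwards. Put $\hat\alpha^0=a$ and $\hat\alpha^1=a\chi(x)$ for a small $a>0$. Then $Y^1_\theta(\theta)=0$ for $\theta\le1$, whereas for $\theta>1$ it is a constant not exceeding $-a^2/(2\rho)+a^2/C_g$. On $[1,\infty)$, therefore, $v=Y^0+a^2/(2\rho)$ is a constant with $\rho v\le e^{a^2/C_g-v}$. The gap at time $1$ is thus at least $a^2/(2\rho)-O(\log(1/\rho))$. \hfill$\square$
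\end{remark}

\subsection{A Linear Bound for the Gap}

\begin{theorem}\label{thm:linear}
Under Assumption \ref{ass:factor}, for all $\rho>0$, $n<m$ and $\phi\in\R^d$,
\[
p^n(\phi)\le P(m-n)+\ell(1+K_\varphi),
\]
where
\[
P=2(\ell+1)K_\varphi+2C_\Pi K_\beta+\log\big(2+2\ell+\ell D_g+\tfrac12(\ell+K_\alpha)^2\big).
\]
\end{theorem}
\begin{proof}See Appendix \ref{pf:linear}.\end{proof}

This bound involves neither $C_\varphi$ nor $C_\beta$. If defaults do not affect the factor, the volatility or the constraints, then Assumption \ref{ass:count} holds and the much smaller bounds of Theorem \ref{thm:main} apply. Ergodicity of the factor does not improve them.

\begin{proposition}\label{pp:clock}
For any $C_g>0$, both lower bounds of Theorem \ref{thm:main} hold for factor models that satisfy Assumptions \ref{ass:count} and \ref{ass:factor}, and whose factor is a non-degenerate Ornstein--Uhlenbeck process unaffected by defaults.
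\end{proposition}
\begin{proof}See Appendix \ref{pf:clock}.\end{proof}

\subsection{Weak Contagion and Strong Mean Reversion}

\begin{theorem}\label{thm:example}
Let $C_g>0$ and $\varepsilon\in(0,1]$. There is $c>0$ such that, for every large $m$, there is a factor model with $m$ defaults, one asset, $d=3$, and
\begin{gather*}
g^n(\phi)=-C_g\phi,\quad\kappa^n=\operatorname{diag}(0,0,1),\quad\hat\sigma^n=(1,0,0),\quad\hat\beta^n=0,\quad\Pi_n=[-1,1],\\
K_\alpha,\ C_\alpha,\ K_\varphi,\ C_\varphi\le\varepsilon,\qquad C_\phi\le C_g/2,
\end{gather*}
that satisfies Assumption \ref{ass:factor} and has the following properties. For all sufficiently small $\rho$, each of them holds for a suitable initial value of the factor.
\begin{enumerate}
\item The initial gap satisfies $p^0_0\ge cm$.
\item $Z^0$ has a continuous version, and $|Z^0_0|\ge e^{cm}$.
\item If every $\Pi_n$ is replaced by $\R$, and $\hat\beta^0$ by the constant $e^{-cm/2}$, then $\pi^{*0}$ has a continuous version, and $\pi^{*0}_0\ge e^{cm/2-1}$.
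\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{pf:example}.\end{proof}

Part 1 shows that the order in Theorem \ref{thm:linear} is optimal. Part 2 shows that \eqref{eq:KZ} cannot be replaced by a subexponential bound. By part 3, large mean reversion and small coefficients, chosen independently of $m$, cannot give a subexponential bound on unconstrained positions. This limits any improvement of \cite[Theorem 5.2]{CDLN}.

In the example, each default multiplies a small displacement of the factor by a number slightly above one, while mean reversion shrinks it between defaults. Schedule (S1) makes a fixed fraction of the defaults arrive so quickly under $\mathbf P$ that the expansion wins.

\section{Concluding Remarks}\label{sec:end}

Under the stated assumptions, the worst-case gap is of order $\log\log m$, $\log m$ or $m$, according to whether defaults act on returns, also on prices, or on the factor. In the last case we have matched the orders but not the constants: the best slope in Theorem \ref{thm:linear} and the best base in \eqref{eq:KZ} remain unknown.

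The factor examples depend on $m$ and start far from the origin, which is enough to test estimates that are uniform in $\phi$. They do not describe typical states under the invariant law of the factor. We also do not know whether Theorem \ref{thm:example} persists when $\kappa^n(\kappa^n)'$ is bounded below independently of $m$.

\begin{appendices}

\section{Proofs of Section \ref{sec:model}}

\subsection{Proof of Lemma \ref{lem:max}}\label{pf:max}
Let $V=(X^*-c)^+$. Repeated use of Tanaka's formula gives
\[
dV=\one_{\{V>0\}}(h\,dt+\xi'dW)+dL,
\]
where $L$ is non-decreasing and $(h,\xi)$ are the coefficients of a predictably chosen maximizing index. Put $\nu=K\xi/|\xi|$, with $\nu=0$ where $\xi=0$. On $\{V>0\}$ we have $h\ge\rho V-\xi'\nu$.

The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite{Kaz}. Hence, on $[0,T]$, $W-\int\nu\,dt$ is a Brownian motion under an equivalent measure. Under that measure $e^{-\rho t}V_t$ is a bounded submartingale. Thus $V_t\le e^{-\rho(T-t)}\|V\|_\infty$, and we let $T\to\infty$. \hfill$\square$

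\subsection{Proof of Lemma \ref{lem:lin}}\label{pf:lin}
If the first coordinate of $z$ vanishes, then $|z-(\sigma^n)'\pi|^2=|z|^2+\pi^2$. The equations can therefore be solved in the filtration of $W^2,\dots,W^d$, and by uniqueness the first coordinate of $Z^n$ vanishes. The processes $v^n=Y^n+a_*/\rho$ then satisfy $v^m=0$ and
\[
dv^n=\big(\rho v^n+a_n-b_ne^{p^n}-\tfrac12|Z^n|^2\big)dt+(Z^n)'dW,\qquad n<m.
\]
Suppose that $|v^{n+1}|\le C$, and let $c=C+\sup|\log(b_n/a_n)|$. Then $a_n-b_ne^{p^n}$ is non-negative on $\{v^n>c\}$ and non-positive on $\{v^n<-c\}$. Lemma \ref{lem:max}, applied to $v^n$ and to $-v^n$, gives $|v^n|\le c$. So all the $v^n$ are bounded independently of $\rho$.

By It\^o's formula, $e^{v^n}$ has drift $(a_n+\rho v^n)e^{v^n}-b_ne^{v^{n+1}_t(t)}$. For small $\rho$, the rate $a_n+\rho v^n$ is bounded below by a positive constant. Hence $(e^{v^n})_n$ satisfies \eqref{eq:FK} with $a_n+\rho v^n$ in place of $a_n$. As $\rho v^n\to0$ uniformly, backward induction gives $e^{v^n}\to u^n$ uniformly. The $u^n$ are bounded away from zero, so the logarithms converge too. \hfill$\square$

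\section{Proofs of Section \ref{sec:count}}

\subsection{Proof of Proposition \ref{pp:many}}\label{pf:many}

\noindent\underline{Step 1: Analysis of drivers.}
Define
\[
G_t(z)=\min_{\pi\in\Pi}\Big\{\tfrac12|z-\sigma_t'\pi|^2-\min_{0\le n\le m}\pi'\mu^n_t\Big\}.
\]
The expression in braces is jointly convex in $(z,\pi)$, so $G_t$ is convex. Its gradient is $z-\sigma_t'\pi$ at a minimizer $\pi$. Thus $K:=\max_k|\nabla G(Z^k)|$ is locally BMO.

Let $[b,b+B]$ contain the wealth jumps. Since $0\in\Pi$, we have $\varkappa:=e^{-b}\ge1$. Assumption \ref{ass:count} gives
\[
G(Z^n)-A+\varkappa e^{p^n-B}\le H^n\le G(Z^n)+\varkappa e^{p^n}.
\]
By the convexity of $G$, for $j<k$ the drift of $Y^k-Y^j$ is at least
\begin{equation}\label{eq:drift}
\rho(Y^k-Y^j)-\nabla G(Z^k)'(Z^k-Z^j)+\varkappa\big(e^{p^j-B}-e^{p^k}\big)-A.
\end{equation}

\noindent\underline{Step 2: Two regimes.}
Consider $X^{j,k}=Y^k-Y^j-P_*(m-j)$ for $0\le j\le k\le m$. If $(j,k)$ attains a positive maximum, then $j<k$. Comparison with $(j+1,k)$ gives $p^j\ge P_*$. Comparison with $(j,k+1)$ gives $p^k\le0$, and this also holds if $k=m$. Hence $e^{p^j-B}-e^{p^k}\ge A$. By \eqref{eq:drift}, Lemma \ref{lem:max} applies with $c=0$, and
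\begin{equation}\label{eq:crude}
Y^k-Y^j\le P_*m\qquad(j\le k).
\end{equation}

\noindent\underline{Step 3: Many regimes.}
For $\iota=(k,j_0,\dots,j_N)$ with $0\le j_i\le k\le m$, put
\[
X^\iota=\sum_{i=0}^N\omega_i\big(Y^k-Y^{j_i}-P_i(k-j_i)\big),\qquad c=P_*m\,\Omega_{r_0}.
\]
Suppose that $X^\iota=X^*>c$ at some time and sample point. Each $j_i$ maximizes its own summand, which is therefore non-negative. If $j_i<k$ and $i'<i$, then using $j_i$ in the summand of index $i'$ gives a strictly positive value, so $j_{i'}<k$. Consequently $\{i:j_i<k\}=\{0,\dots,r\}$ for some $r$. By \eqref{eq:crude}, $X^\iota\le P_*m\,\Omega_r$, so $r>r_0$.

For $i\le r$, replacing $j_i$ by $j_i+1$ shows that $p^{j_i}\ge P_i$. If $k<m$, replace $k$, and every $j_i$ with $i>r$, by $k+1$. This shows that $\sum_{i\le r}\omega_i(p^k-P_i)\le0$. So $p^k\le\langle P\rangle_r$, which again also holds if $k=m$.

Now sum \eqref{eq:drift} over $i\le r$ with the weights $\omega_i$. The gradient terms add up to $-\nabla G(Z^k)'\xi^\iota$. Since $P_i\geq0$, we obtain
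\[
h^\iota\ge\rho X^\iota-K|\xi^\iota|+\Omega_r\Big[\varkappa\big(e^{-B}\langle e^P\rangle_r-e^{\langle P\rangle_r}\big)-A\Big].
\]
The bracket is non-negative by \eqref{eq:jensen}, so Lemma \ref{lem:max} gives $X^*\le c$. Choosing $k=n+1$, $j_N=n$ and $j_i=k$ for $i<N$ yields $\omega_N(p^n-P_N)\le c$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}: Upper Bounds}\label{pf:upper}
Fix $\delta>0$, and choose the weights so that $\Omega_i=e^{\delta i}$. Let $\mathcal E$ be a standard exponential variable, and $\mathcal E_\delta=\delta\lfloor\mathcal E/\delta\rfloor$. Under the average $\langle\cdot\rangle_r$, the quantity $\delta(r-i)$ has the law of $\mathcal E_\delta\wedge\delta r$.

Take $N=\lceil(1+\delta)\delta^{-1}\log m\rceil$, so that $m/\omega_N\to0$. If the slopes do not depend on $m$ and satisfy \eqref{eq:jensen} for all large $r$, then Proposition \ref{pp:many} gives
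\begin{equation}\label{eq:PN}
\Gamma_m(A,B)\le P_N+o(1).
\end{equation}

\emph{The case $B>0$.} Let $\vartheta>\vartheta_B$ and $P_i=\vartheta\delta i$. Then
\[
\lim_{r\to\infty}e^{-P_r}\big(e^{-B}\langle e^P\rangle_r-e^{\langle P\rangle_r}\big)=e^{-B}\E e^{-\vartheta\mathcal E_\delta}-e^{-\vartheta\E\mathcal E_\delta}.
\]
As $\delta\downarrow0$, the right-hand side tends to $e^{-B}/(1+\vartheta)-e^{-\vartheta}>0$. For small $\delta$, therefore, \eqref{eq:jensen} holds for all large $r$. By \eqref{eq:PN}, $\limsup_m\Gamma_m(A,B)/\log m\le(1+\delta)\vartheta$. Let $\delta\downarrow0$ and then $\vartheta\downarrow\vartheta_B$.

\emph{The case $B=0$.} Let $\varsigma>\sqrt{A/2}$ and $P_i=2\log(1+\varsigma\delta i)$. Put $s=1+\varsigma\delta r$ and $\Xi=\varsigma(\mathcal E_\delta\wedge\delta r)$. Then $\langle e^P\rangle_r=\E(s-\Xi)^2$. Since $\log(1-x)\le-x-x^2/2$ on $[0,1)$,
\[
e^{\langle P\rangle_r}\le s^2\exp\Big(-\frac{2\E\Xi}s-\frac{\E\Xi^2}{s^2}\Big)=s^2-2s\E\Xi-\E\Xi^2+2(\E\Xi)^2+O(1/s).
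\]
Hence
\[
\liminf_{r\to\infty}\big(\langle e^P\rangle_r-e^{\langle P\rangle_r}\big)\ge2\varsigma^2\operatorname{Var}(\mathcal E_\delta),
\]
which exceeds $A$ for small $\delta$. By \eqref{eq:PN}, $\limsup_me^{\Gamma_m(A,0)}/\log^2m\le(1+\delta)^2\varsigma^2$. Let $\delta\downarrow0$ and then $\varsigma^2\downarrow A/2$. \hfill$\square$

\subsection{Proof of Proposition \ref{pp:schedule}}\label{pf:schedule}
Constants may depend on $\underline a,A',B$ and $S$, but not on $k$ or $m$. Put $\Lambda_k=Bk+A's_k$.

\medskip
\noindent\underline{Step 1: The last default.}
Let $\mathbf P_0$ be the law under which the spacings $t_i-t_{i-1}$ are independent exponential variables of rate $\underline a$. By \eqref{eq:gibbs}, $u^0_0\ge(e^BA)^{-m}$, and hence
\begin{equation}\label{eq:dens}
\frac{d\mathbf P}{d\mathbf P_0}\le(e^BA/\underline a)^m.
\end{equation}
The $\mathbf P_0$-expectation of $e^{\underline at_m/2}$ is $2^m$. Since $s_m=Mm$, Markov's inequality and the choice of $M$ give $\mathbf P(t_m>s_m)\le e^{-m}$.

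\medskip
\noindent\underline{Step 2: The volume of punctual paths.}
Let $\zeta(x)=xS'(x)/S(x)-1$. This equals $2/\log(x_0/x)$ for (S1) and $\vartheta$ for (S2). In both cases $\zeta$ is positive, non-decreasing and bounded on $(0,1]$. In particular, $s_k/k$ and $\Lambda_k/k$ are non-decreasing, and $(s_{k+2}/s_k)^k\le C$.

Let $x=k/m$, let $U$ be uniform on $(0,1)$, and set
\[
\Delta=\log\frac{S(x)}x-\log S'(xU)=\int_U^1\zeta(xv)\frac{dv}v-\log(1+\zeta(xU)).
\]
Then $|\Delta|\le C(1+\log(1/U))$, so the fourth moment of $\Delta$ is bounded. By Fubini's theorem,
\[
\E\Delta=\E\big[\zeta(xU)-\log(1+\zeta(xU))\big].
\]
For (S1) this is at most $\zeta(x)^2/2=(2/c_0)s_k/k$, and $2/c_0<A'$. For (S2) it equals $\vartheta-\log(1+\vartheta)<B$. We can thus fix $\varepsilon_0\in(0,1/3)$ such that
\begin{equation}\label{eq:entropy}
k\,\E\Delta\le(1-3\varepsilon_0)\Lambda_k\qquad(1\le k\le m).
\end{equation}

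Let $\mathcal V_k$ be the volume of $\{0<t_1<\dots<t_k:\ t_i\le s_i\text{ for all }i\}$. Take independent copies $(U_i,\Delta_i)$ of $(U,\Delta)$, and let $\mathcal K$ be the event that the order statistics satisfy $U_{(i)}\le i/k$ for all $i\le k$. The substitution $t_i=mS(xU_{(i)})$ gives
\[
\mathcal V_k=\frac{s_k^k}{k!}\,\E\Big[\one_{\mathcal K}\exp\Big(-\sum_{i\le k}\Delta_i\Big)\Big].
\]
The event $\mathcal K$ says that $(\lceil kU_i\rceil)_{i\le k}$ is a parking function. There are $(k+1)^{k-1}$ of these \cite{KW}, so $\mathcal K$ has probability at least $1/k$. The fourth central moment of $\sum_i\Delta_i$ is $O(k^2)$. Hence, for a large enough $C$, the sum exceeds $k\E\Delta+Ck^{3/4}$ with probability at most $1/(2k)$. With \eqref{eq:entropy}, this gives
\begin{equation}\label{eq:vol}
\mathcal V_k\ge\frac{s_k^k}{2k\cdot k!}\exp\big(-(1-3\varepsilon_0)\Lambda_k-Ck^{3/4}\big).
\end{equation}

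\noindent\underline{Step 3: The first return to the schedule.}
Suppose that $t_i>s_{i+1}$ for all $i\in[k_0,k_1]$. Then either $t_m>s_m$, or one of the events
\[
\mathcal L_k=\{t_i>s_{i+1}\text{ for }k_0\le i\le k,\ \ t_{k+1}\le s_{k+2}\},\qquad k_1\le k\le m-2,
\]
occurs. Condition on $t_{k+1},\dots,t_m$. Only values $t_{k+1}=t\in(s_{k+1},s_{k+2}]$ contribute to $\mathcal L_k$. The conditional density of $(t_1,\dots,t_k)$ on the simplex $0<t_1<\dots<t_k<t$ is proportional to $\exp(-\sum_{i\le k+1}\psi_i)$.

On $\mathcal L_k$, the defaults $k_0,\dots,k+1$ all miss their deadlines. Moreover, every time $r\in(s_{k_0},t]$ is charged at rate $A'$. Indeed, if $r\in(t_{i-1},t_i]$, then either $i\le k_0$ and $r>s_{k_0}\ge s_i$, or $i>k_0$ and $r>t_{i-1}>s_i$. So
\[
\sum_{i\le k+1}\psi_i\ge B(k+2-k_0)+A'(t-s_{k_0})\qquad\text{on }\mathcal L_k.
\]
The punctual paths of Step 2 lie in the same simplex, and for them the sum equals $B+A'(t-s_{k+1})$. The difference is at least $\Lambda_{k+1}-\Lambda_{k_0}\ge(1-\varepsilon_0)\Lambda_k$. The simplex has volume at most $s_{k+2}^k/k!$, so \eqref{eq:vol} yields
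\[
\mathbf P(\mathcal L_k)\le\frac{s_{k+2}^k}{k!\,\mathcal V_k}e^{-(1-\varepsilon_0)\Lambda_k}\le\exp\big(-2\varepsilon_0\Lambda_k+C'k^{3/4}\big).
\]
For both schedules $\Lambda_k\ge k/(C\log^2m)$. As $k\ge\log^9m$, the last bound is at most $e^{-k^{3/4}}$ for large $m$. Summing over $k\ge k_1$ and using Step 1 completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{pf:lower}
In the market \eqref{eq:market}--\eqref{eq:step}, let $Q=\max_{n<m}\sup_{t\ge0}u^{n+1}_t/u^n_t$. By Lemma \ref{lem:lin}, $\Gamma_m(A,B)\ge\log Q$. For $t\geq t_n$,
\[
\mathbf P(t_{n+1}>t\mid t_1,\dots,t_n)=e^{-\int_{t_n}^ta_n(r)dr}\,u^n_t/u^n_{t_n}.
\]
The conditional hazard rate of $t_{n+1}$ is therefore $b_nu^{n+1}/u^n\le Q$. The integrated hazards $\mathcal E_1,\dots,\mathcal E_m$ are independent standard exponential variables, and $\mathcal E_1+\dots+\mathcal E_k\le Qt_k$.

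Apply Proposition \ref{pp:schedule} with $k_1=\lceil\log^9m\rceil$. By the strong law of large numbers, the minimum of $(\mathcal E_1+\dots+\mathcal E_k)/k$ over $k\in[k_0,k_1]$ tends to one in probability. So $(1-o(1))k\le Qs_{k+1}$ for some $k$ in this range. Since $s_k/k$ is non-decreasing,
\[
Q\ge(1-o(1))\frac{k_1+1}{s_{k_1+1}}=
\begin{cases}(1-o(1))\,c_0^{-1}\log^2m&\text{for (S1)},\\ m^{\vartheta-o(1)}&\text{for (S2)}.\end{cases}
\]
For $B=0$, take $A'=A-\underline a$, and let $c_0\downarrow2/A'$ and $\underline a\downarrow0$. For $B>0$, take $\underline a=A$ and let $\vartheta\uparrow\vartheta_B$. \hfill$\square$

\section{Proofs of Section \ref{sec:factor}}

\subsection{Proof of Theorem \ref{thm:linear}}\label{pf:linear}
Fix $\rho$, regard each $p^n$, $n<m$, as a given bounded Lipschitz function, and put
\[
\mathcal H^n(x,z)=\min_{\pi\in\Pi_n}\Big\{F^n(\pi,z,x)+\int_Ee^{p^n(x)-\pi'\hat\beta^n(x,l)}\lambda_{n+1}(dl)\Big\}.
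\]
Since $z^n$ is bounded, the driver may be truncated at any large value of $|z|$. The nonlinear Feynman--Kac formula \cite{Par} then shows that $y^n$ is a viscosity solution of
\[
\rho y^n=\tfrac12\operatorname{tr}\big(\kappa^n(\kappa^n)'D^2y^n\big)+(g^n)'Dy^n+\mathcal H^n\big(x,(\kappa^n)'Dy^n\big).
\]

\noindent\underline{Step 1: Doubling of variables.}
Write $\langle x\rangle=\sqrt{1+|x|^2}$. Let $d_0(x)=|x|$, and $d_r(x)=\langle x\rangle$ for $r\ge1$. For $0\le j\le k\le m$, define
\[
\Psi_{j,k}(x,\bar x)=y^k(x)-y^j(\bar x)-P(m-j)-\log\big((k-j)!\big)-\ell\,d_{k-j}(x-\bar x).
\]
We claim that $\Psi\le0$. The theorem follows on taking $(j,k,x,\bar x)=(n,n+1,J^n\phi,\phi)$.

Suppose that the claim fails. There is then $\epsilon>0$ such that, for all small $\delta\in(0,1)$, the function $\Psi_{j,k}(x,\bar x)-\delta(\langle x\rangle+\langle\bar x\rangle)$ attains a maximum of at least $\epsilon$ at some $(j,k,x,\bar x)$. Let $r=k-j$. If $r=0$ then $x\ne\bar x$, so $d_r$ is smooth near $x-\bar x$ in every case. Put $q=\ell Dd_r(x-\bar x)$. This is a non-negative multiple of $x-\bar x$, and $|q|\le\ell$.

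Apply the theorem on sums \cite[Theorem 3.2]{CIL}, and test its matrix inequality on the pairs of corresponding columns of $\kappa^k$ and $\kappa^j$. Since $y^k(x)-y^j(\bar x)\ge\epsilon$, we get
\begin{equation}\label{eq:visc}
\begin{aligned}
\rho\epsilon\le{}&\tfrac\ell2\operatorname{tr}\big((\kappa^k-\kappa^j)'D^2d_r(x-\bar x)(\kappa^k-\kappa^j)\big)+(g^k(x)-g^j(\bar x))'q\\
&+\mathcal H^k(x,(\kappa^k)'q)-\mathcal H^j(\bar x,(\kappa^j)'q)+C\delta.
\end{aligned}
\end{equation}
Here $C$ does not depend on $\delta$, because $g^n(x)'x/\langle x\rangle\le|g^n(0)|$ and $\mathcal H^n$ is locally Lipschitz in $z$, uniformly in $x$. We show that the right-hand side is at most $C\delta$, which is a contradiction for small $\delta$.

Put $L=(\ell+1)K_\varphi$ and $B_0=C_\Pi K_\beta$. Applying a map $J^n$ to one of the two points increases $\ell d_r(x-\bar x)+\delta(\langle x\rangle+\langle\bar x\rangle)$ by at most $L$.

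\medskip
\noindent\underline{Step 2: Equal regimes.}
Let $r=0$. If $k<m$, comparison with $(k+1,k+1,J^kx,J^k\bar x)$ gives
\[
p^k(x)-p^k(\bar x)\le2L-P\le-2B_0.
\]
Hence, for each $\pi$, the integral in $\mathcal H^k$ is no larger at $x$ than at $\bar x$. If $k=m$ there is no integral. The trace in \eqref{eq:visc} vanishes, and the other terms, apart from $C\delta$, add up to at most
\[
\big(-\ell C_g+C_\phi(1+\ell)\big)|x-\bar x|=0.
\]

\noindent\underline{Step 3: Different regimes.}
Let $r\ge1$. Compare with $(j,k+1,J^kx,\bar x)$ if $k<m$, and with $(j+1,k,x,J^j\bar x)$. Since $d_{r-1}\le d_r=d_{r+1}$, this gives
\[
e^{p^k(x)}\le(r+1)e^L,\qquad e^{p^j(\bar x)}\ge re^{P-L}.
\]
The first inequality is trivial if $k=m$. Take $\pi=0$ in $\mathcal H^k$, and use $F^j\ge-K_\alpha|z|-K_\alpha^2/2$ in $\mathcal H^j$. The trace term is at most $2\ell$, and the drift term is at most $r\ell D_g$ by dissipativity. The right-hand side of \eqref{eq:visc} is thus at most
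\[
r\Big[2\ell+\ell D_g+\tfrac12(\ell+K_\alpha)^2+2e^L-e^{P-L-B_0}\Big]+C\delta.
\]
The bracket is non-positive by the choice of $P$. \hfill$\square$

\subsection{Proof of Proposition \ref{pp:clock}}\label{pf:clock}
Fix $m$, a market of Section \ref{sec:schedule}, and a pair $(n,t)$ at which $u^{n+1}_t/u^n_t$ is close to its supremum. In \eqref{eq:step}, replace each function $r\mapsto\one_{\{r>s_i\}}$ by the ramp $r\mapsto\chi((r-s_i)/\delta)$. By dominated convergence, $u^n_t$ and $u^{n+1}_t$ change arbitrarily little if $\delta$ is small.

For $R>0$, define the \emph{clock}
\[
\mathsf t(\xi)=C_g^{-1}\log(R/\xi)\quad(\xi>0),\qquad\mathsf t(\xi)=+\infty\quad(\xi\le0).
\]
If $f$ is Lipschitz on $\R$, and constant near $-\infty$ and near $+\infty$, then $f\circ\mathsf t$ is Lipschitz on $\R$ with constant $O(1/R)$.

Take $d=2$, $g^n(\phi)=-C_g\phi$, $\kappa^n=I/\sqrt2$, $\varphi^n=0$ and $\hat\sigma^n=(1,0)$. Evaluate the smoothed coefficients at $\mathsf t(\phi_2)$ instead of at calendar time. Both assumptions hold for large $R$. If the second coordinate of the factor starts at $Re^{-C_gt}$, then its clock reading after time $s$ tends to $t+s$ almost surely as $R\to\infty$. By dominated convergence in the iterated formula \eqref{eq:FK}, the initial values of $u^n$ and $u^{n+1}$ tend to their deterministic counterparts at time $t$. Lemma \ref{lem:lin} completes the proof. \hfill$\square$

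\subsection{Proof of Theorem \ref{thm:example}}\label{pf:example}
We construct a market with $m+1$ defaults and label its regimes $-1,0,\dots,m$. Relabelling only affects the constant $c$. Throughout, $m$ is large.

\medskip
\noindent\underline{Step 1: The model.}
Describe the factor by $(t,x,v)=(\mathsf t(\phi_1),\phi_2,\phi_3)$, with the clock of Appendix \ref{pf:clock}. Between defaults, $t$ increases at unit speed, $x$ decays at rate $C_g$, and $v$ is an Ornstein--Uhlenbeck process.

Fix $h=\varepsilon/2$ and a small $a>0$. Let $(s_k)$ be a schedule (S1) for $\underline a=A'=2a$. For $0\le n<m$, set
\[
a_n(t,x)=2a+2a\one_{\{t>s_{n+1}\}}-a\chi(x),\qquad\varphi^n=(0,h\chi(x),0).
\]
The indicators will be smoothed at the end of Step 2. With $\tau>0$ to be chosen there, set
\[
a_m=0,\qquad a_{-1}=5a,\qquad\varphi^{-1}=\big(0,h\chi(-t/\tau)\chi(v),0\big).
\]
Let $\hat\mu^n=\sqrt{2a_n}\le\sqrt{10a}$. Its Lipschitz constant in $x$ is at most $\sqrt{a/2}$. After smoothing, all Lipschitz constants in $\phi_1$ are $O(1/R)$. We choose $a$ small in terms of $C_g$ and $\varepsilon$, and we choose $R$ last. The model then satisfies Assumption \ref{ass:factor} with the stated constants.

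Lemma \ref{lem:lin} applies with $a_*=0$ and $b_n=1$. The limit $u^0$ is a function $u(t,x)$, and we write $\bar u(t)=u(t,0)$. The dynamics of $x$ preserve order and each $a_n$ is non-increasing in $x$, so $u$ is non-decreasing in $x$. Since $a\le a_n\le4a$ for $0\le n<m$,
\begin{equation}\label{eq:u}
(4a)^{-m}\le u\le a^{-m},\qquad u\big(s,xe^{-C_g(s-t)}\big)\le e^{4a(s-t)}u(t,x)\quad(s\ge t).
\end{equation}
The second inequality follows by restricting the integral in \eqref{eq:FK} to times after $s$.

\medskip
\noindent\underline{Step 2: Amplification.}
Let $X$ start at $\xi>0$, decay at rate $C_g$, and jump by $h\chi(X_{t_i-})$ at each $t_i$. With $\mathbf E$ denoting expectation under the measure $\mathbf P$ of the schedule,
\[
\frac{u(0,\xi)}{\bar u(0)}=\mathbf E\exp\Big(a\int_0^{t_m}\chi(X_s)\,ds\Big).
\]
Since $S(x)/x\to0$, there is $\delta\in(0,1/2)$, independent of $m$, such that
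\[
C_gs_{k+1}\le\tfrac k8\log(1+h)\qquad(1\le k\le\delta m).
\]
Take $k_1=\lfloor\delta m\rfloor$, $k_0=\lfloor\varepsilon_0k_1\rfloor$ and $\xi=(1+h)^{-k_0/8}$. By Proposition \ref{pp:schedule}, with probability tending to one there is $k\in[k_0,k_1]$ with $t_k\le s_{k+1}$.

The non-positive quantity $\log(X\wedge1)$ decreases at rate at most $C_g$ and never jumps down. It jumps up by $\log(1+h)$ whenever $X_{t_i}<1$. The number of such $i\le k$ is therefore at most
\[
\frac{\log(1/\xi)+C_gt_k}{\log(1+h)}\le\frac k4.
\]
Hence $X_{t_i}\ge1$ for at least $3k_0/4$ indices $i<m$.

By \eqref{eq:dens}, the probability that at least $k_0/4$ of the $m$ spacings are shorter than $\eta<1/(2a)$ is at most $4^m(2a\eta)^{k_0/4}$. Since $k_0$ is of order $m$, this tends to zero for a small $\eta$ independent of $m$. So, with probability at least $1/2$, at least $k_0/2$ indices satisfy both $X_{t_i}\ge1$ and $t_{i+1}-t_i\ge\eta$. It follows that
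\[
\frac{u(0,\xi)}{\bar u(0)}\ge\tfrac12\exp\big(\tfrac12a\eta e^{-C_g\eta}k_0\big).
\]

We can thus fix $c_1>0$ such that, with $\tau=e^{-c_1m}$, we have $\xi\le\tau^2$ and $u(0,\xi)\ge2\tau^{-2}\bar u(0)$. Now replace the indicators by ramps, as in Appendix \ref{pf:clock}, steep enough that $u(0,\xi)\ge\tau^{-2}\bar u(0)$. Monotonicity and \eqref{eq:u} are unaffected, and they give
\begin{equation}\label{eq:good}
u(s,x)\ge\tfrac12\tau^{-2}\bar u(0)\qquad\text{for }-\tau\le s\le0,\ x\ge2\tau^2.
\end{equation}

The functions $u^n(\cdot,0)$, $n\geq0$, are also the limits for the deterministic market \eqref{eq:market} with coefficients $a_n(\cdot,0)$ and $b_n=1$, started at time $-\tau$. The upper bound of Theorem \ref{thm:main} gives $-(\log\bar u)'\le u^1(\cdot,0)/\bar u\le C\log^2m$. Therefore
\begin{equation}\label{eq:bad}
\bar u(s)\le2\bar u(0)\qquad\text{for }-\tau\le s\le0.
\end{equation}

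\noindent\underline{Step 3: The gap.}
Let $w(v)$ be the limit in Lemma \ref{lem:lin} for regime $-1$, at the state $(-\tau,0,v)$. Let $V$ be the third coordinate, with $V_{-\tau}=v$. By \eqref{eq:FK},
\begin{equation}\label{eq:w}
w(v)=\int_{-\tau}^0e^{-5a(s+\tau)}\,\E\,u\Big(s,h\frac{|s|}\tau\chi(V_s)\Big)ds+\int_0^\infty e^{-5a(s+\tau)}\bar u(s)\,ds.
\end{equation}
By \eqref{eq:u}, the second integral is at most $\bar u(0)/a$. As $C_g\tau\le1$, we have $|s|/\tau\le e^{-C_g(s+\tau)}$ on $[-\tau,0]$. So monotonicity and \eqref{eq:u} bound the first integral by $\tau u(-\tau,h)$. Using \eqref{eq:good}, we obtain
\[
w(1)\le(\tau+2\tau^2/a)\,u(-\tau,h)\le2\tau\,u(-\tau,h).
\]
A default at the state $(-\tau,0,1)$ moves $x$ to $h$. As $\rho\downarrow0$, the gap at this state tends to $\log(u(-\tau,h)/w(1))\ge c_1m-\log2$. This proves part 1.

\medskip
\noindent\underline{Step 4: The $Z$-component.}
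For $s\in[-\tau,0]$, $V_s$ is Gaussian with mean $ve^{-C_g(s+\tau)}$ and variance at most $\tau$.

If $v=\tau^{1/4}$, then $V_s\ge\tau^{1/4}/2$ with probability at least $1/2$. On this event, and for $s\le-\tau/2$, the second argument of $u$ in \eqref{eq:w} is at least $h\tau^{1/4}/4\ge2\tau^2$. Hence \eqref{eq:good} gives $w(\tau^{1/4})\ge\bar u(0)/(16\tau)$.

If $v=-\tau^{1/4}$, then $V_s>0$ with probability at most $\exp(-\tau^{-1/2}/8)$. By \eqref{eq:u} and \eqref{eq:bad},
\[
w(-\tau^{1/4})\le\Big(2\tau+\tau4^me^{-\tau^{-1/2}/8}+\frac1a\Big)\bar u(0)\le\frac2a\,\bar u(0).
\]
For small $\rho$, the Markovian solution $y$ of regime $-1$ therefore differs by at least $2$ between the states $(-\tau,0,\pm\tau^{1/4})$.

In this regime the set $\{x=0\}$ is invariant. On it, $e^y$ solves a linear, uniformly parabolic equation in $(t,v)$ with Lipschitz potential $5a+\rho y$ and a locally Lipschitz source; see Appendix \ref{pf:lin}. So $y$ is $C^{1,2}$ in $(t,v)$, and It\^o's formula gives $Z=(0,0,\partial_vy)'$. By the mean value theorem, $\partial_vy\ge\tau^{-1/4}=e^{c_1m/4}$ at some state. This proves part 2. We fix $c>0$ so that parts 1 and 2 both hold.

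\medskip
\noindent\underline{Step 5: The optimal position.}
Replacing every $\Pi_n$ by $\R$ changes nothing, because the minimizers $\hat\mu^n$ lie in $[-1,1]$. Now let the first default cause the price jump $\beta=e^{-cm/2}$. Only the solution of the initial regime changes, say from $(Y,Z,p)$ to $(\tilde Y,\tilde Z,\tilde p)$. As in Appendix \ref{pf:lin}, the first coordinate of $\tilde Z$ vanishes.

Testing the new minimum at $\pi=\sqrt{10a}$ shows that the drift of $\tilde Y-Y$ is at least
\[
\rho(\tilde Y-Y)-\tfrac12|\tilde Z+Z|\,|\tilde Z-Z|+e^p-e^{\tilde p}.
\]
On $\{\tilde Y>Y\}$ we have $\tilde p<p$, so Lemma \ref{lem:max} gives $\tilde Y\le Y$. At the initial state of Step 3, therefore, $\tilde p_0\ge cm$.

The optimal position is the unique root of
\[
\pi=\sqrt{10a}+\beta e^{\tilde p_t-\beta\pi},
\]
and it is continuous in $t$. At time zero, either $\pi\ge1/\beta=e^{cm/2}$, or $\pi\ge\beta e^{cm-1}=e^{cm/2-1}$. This proves part 3. \hfill$\square$

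\end{appendices}
\end{document}
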